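# Approximate Dual Solutions of Support Vector Machines on Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract** A construction of Scovel, Hush and Steinwart turns an $\epsilon$-maximizer of the dual of a support vector machine into a primal point with error $O(\sqrt\epsilon)$. We ask how much of this loss occurs when the $n$ examples are independent draws from a distribution. For a fixed regularization parameter $\gamma$, a smooth kernel, and a continuous compactly supported density with regular margin surfaces, the expected error of the worst $\epsilon$-maximizer is $O(\epsilon+\sqrt\epsilon/n)$. This order is exact for analytic kernels under a nondegeneracy condition, and we find the limiting ratio of error to $\epsilon$ for $n^{-2}\ll\epsilon\ll1$. We then let $\gamma\to0$ and $n\gamma\to\infty$, with a universal kernel on a compact connected space and $\epsilon$ proportional to $\gamma$. The recovered classifiers are universally consistent if $\epsilon/\gamma$ is below the inverse squared diameter of the feature set, and can be inconsistent if it is above.

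**Keywords** Lagrangian duality · Primal recovery · Support vector machines · Leave-one-out stability · Consistency

## 1 Introduction

A support vector machine (SVM) is usually trained by maximizing its dual up to a tolerance $\epsilon$, while its statistical analysis concerns the primal. Scovel, Hush and Steinwart [1, Theorem 3.1 and Example 3.1] connect the two. They read the weight vector off the multipliers, choose the offset by linear programming, and bound the primal error by a quantity of order $\sqrt\epsilon$. The tolerance must therefore be of the order of the *square* of the desired accuracy, which is costly in run time guarantees such as those of [2]. This bound allows both the solver and the data to be unfavorable. In learning theory, however, the data are a random sample. It is thus natural to ask what the worst $\epsilon$-maximizer does on such a sample, to the primal objective and to the classifier.

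The bounds known to us for arbitrary dual $\epsilon$-maximizers keep the square root for nonsmooth problems, and become linear when the loss is smooth (see [3–5]). For the hinge loss the square root has been avoided by stopping on a duality gap [6], or by averaging the iterates of a particular algorithm [7]. Those results do not apply to an arbitrary point of given dual accuracy.

In Sect. 2 we fix the regularization parameter $\gamma$ and assume a continuous density with regular margin surfaces. We show that the expected error is $O(\epsilon+\sqrt\epsilon/n)$, identify the constant in the linear range, and prove that both terms are needed for analytic kernels in the nondegenerate case. The constant comes from the Hessian of the population hinge risk, which for linear SVMs appears in Koo et al. [8]. The main task is to show that this Hessian describes the piecewise linear empirical risk around the random solution on all small scales above $1/n$, in infinite dimensions and with an unpenalized offset. For this we combine the leave-one-out idea of Bousquet and Elisseeff [9] with a rank argument. In Sect. 3 we let $\gamma\to0$ and locate the tolerance at which consistency is lost. We do not treat the threshold value itself, nor the dependence on $\gamma$ of the constants in Sect. 2.

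## 2 Main Results

We begin with terminology. Let $X$ be a compact metric space, $H$ a separable Hilbert space, and $\Phi:X\to H$ continuous. For $\psi\in H$ write $\psi(x):=\langle\psi,\Phi(x)\rangle$. Bounded subsets of $H$ give relatively compact subsets of $C(X)$, and weakly convergent sequences give uniformly convergent ones. Put $R:=\max\|\Phi\|$, $R_1:=\sqrt{1+R^2}$ and $\mathcal H:=H\oplus\mathbb R$. For $w=(\psi,\eta)\in\mathcal H$ and an example $\zeta=(x,y)\in X\times\{-1,1\}$ define

$$f_w(x):=\psi(x)+\eta,\qquad a(\zeta):=y(\Phi(x),1),\qquad m(\zeta,w):=\langle a(\zeta),w\rangle-1 .$$

Consider a sample $\zeta_1,\dots,\zeta_n$ with $n_+$ positive and $n_-$ negative labels, and write $a_i:=a(\zeta_i)$. After the slack variables are eliminated and the multipliers are scaled by $n$, the SVM of [1] with equal weights and its dual are

$$\text{(P)}\qquad\min_{w\in\mathcal H}\ F_n(w):=\gamma\|\psi\|^2+\frac1n\sum_{i=1}^n\bigl(-m(\zeta_i,w)\bigr)_+ ,$$

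$$\text{(D)}\qquad\max_{\alpha\in\mathcal A}\ G_n(\alpha):=\frac1n\sum_{i=1}^n\alpha_i-\gamma\|\psi_\alpha\|^2,\qquad \psi_\alpha:=\frac1{2\gamma n}\sum_{i=1}^n\alpha_iy_i\Phi(x_i),$$

where $\mathcal A:=\{\alpha\in[0,1]^n:\sum y_i\alpha_i=0\}$. Both problems have solutions and the same value $\nu_n$. Let $\mathcal O_\epsilon(\mathrm D):=\{\alpha\in\mathcal A:G_n(\alpha)\ge\nu_n-\epsilon\}$.

The construction of [1], with its linear program solved exactly, maps $\alpha$ to $\psi_\alpha$ together with an offset that minimizes $F_n(\psi_\alpha,\cdot)$. With $P_n(\psi):=\min_\eta F_n(\psi,\eta)$, its worst error on the given sample is

$$\omega_n(\epsilon):=\max_{\alpha\in\mathcal O_\epsilon(\mathrm D)}P_n(\psi_\alpha)-\nu_n .$$

Away from its kinks, $nF_n(\psi,\cdot)$ has derivative

$$\#\{i:y_i-\psi(x_i)<\eta\}-n_+ .\tag{1}$$

Hence the optimal offsets form the interval between the $n_+$th and $(n_++1)$st smallest of the numbers $y_i-\psi(x_i)$, or a half-line if a label is missing. Since order statistics are monotone, for every $u\in H$,

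$$\eta\text{ optimal for }\psi\ \Longrightarrow\ \eta-t\text{ optimal for }\psi+u\ \text{ for some }t\in[\min_Xu,\max_Xu].\tag{2}$$

Let $\hat w=(\hat\psi,\hat\eta)$ and $\hat\alpha$ be the solutions of least norm, and put $m_i:=m(\zeta_i,\hat w)$. The Kuhn–Tucker conditions say that $(2\gamma n\hat\psi,0)=\sum\hat\alpha_ia_i$, with $\hat\alpha_i=1$ if $m_i<0$ and $\hat\alpha_i=0$ if $m_i>0$. Define

$$\delta_\alpha:=\psi_\alpha-\hat\psi,\qquad e_\alpha:=\frac1n\sum_i(\alpha_i-\hat\alpha_i)m_i\ge0,$$

$$B_n(v):=\frac1n\sum_i\max_{0\le\beta\le1}(\hat\alpha_i-\beta)(m_i+\langle a_i,v\rangle)\ge0,\qquad b_n(u):=\min_\eta B_n(u,\eta).$$

Expanding the squares gives

$$\nu_n-G_n(\alpha)=\gamma\|\delta_\alpha\|^2+e_\alpha,\qquad F_n(\hat w+(u,\eta))-\nu_n=\gamma\|u\|^2+B_n(u,\eta),\tag{3}$$

and linear programming duality gives

$$b_n(u)=\max_{\alpha\in\mathcal A}\bigl(-2\gamma\langle\delta_\alpha,u\rangle-e_\alpha\bigr).\tag{4}$$

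In particular,

$$\omega_n(\epsilon)=\max\bigl\{\gamma\|\delta_\alpha\|^2+b_n(\delta_\alpha):\ \alpha\in\mathcal A,\ \gamma\|\delta_\alpha\|^2+e_\alpha\le\epsilon\bigr\}.\tag{5}$$

In the rest of this section $\gamma>0$ is fixed and the following holds.

**Assumption A** The set $X$ lies in $\mathbb R^d$, and $\Phi$ is defined and continuously differentiable on $\mathbb R^d$. The examples are independent with a common density $p(x,y)$ that is continuous in $x\in\mathbb R^d$ and vanishes outside $X$. Both labels have positive probability. For a minimizer $w_*$ of $F:=\mathbb EF_n$, the function $f_*:=f_{w_*}$ has nonzero gradient on the margin surface

$$\{(x,y)\in\operatorname{supp}p:\ yf_*(x)=1\}.$$

The measure $\mu$ on this surface that has density $p/|\nabla f_*|$ with respect to surface measure is not zero.

We define a positive trace class operator $T$ on $H$ by

$$\langle Tu,u\rangle:=\frac1{2\gamma}\min_{\eta\in\mathbb R}\int(u(x)+\eta)^2\,d\mu .$$

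The letters $c,C$ denote positive constants that do not depend on $n$ or $\epsilon$.

**Theorem 2.1** *Under Assumption A, we have*:

(i) $\mathbb E\,\omega_n(\epsilon)\le C(\epsilon+\sqrt\epsilon/n)$ *for all* $n\ge1$ *and* $\epsilon\ge0$.

(ii) *If* $\epsilon_n\to0$ *and* $n^2\epsilon_n\to\infty$, *then* $\omega_n(\epsilon_n)/\epsilon_n\to\|T\|$ *in probability*.

(iii) *Suppose also that* $T\ne0$ *and that every function* $\psi(\cdot)$, $\psi\in H$, *is real analytic on* $\mathbb R^d$. *Then, for all large* $n$ *and all* $0<\epsilon\le1$,

$$\mathbb P\bigl(\omega_n(\epsilon)\ge c(\epsilon+\sqrt\epsilon/n)\bigr)\ge c .$$

*Remark 2.1* The maximum in $\omega_n$ is taken after the sample is drawn, so the upper bounds cover every solver. An expected primal error $\delta\ge n^{-2}$ needs only a dual tolerance of order $\delta$, instead of $\delta^2$. Under the hypotheses of (iii), the linear law (ii) fails when $n^2\epsilon_n\to0$.

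The proof needs some preparations. Cover the margin surface by finitely many boxes, on each of which some partial derivative of $f_*$ stays away from zero. For $w$ near $w_*$, use $t=m(\zeta,w)$ as a coordinate in each box. A partition of unity then shows that the joint law of $(\zeta,m(\zeta,w))$ has the form $\mu_{w,t}(d\zeta)\,dt$ for small $|t|$. Here $\mu_{w,t}$ is weakly continuous in $(w,t)$, and $\mu_{w_*,0}=\mu$.

Consequently, there are $t_0,c_0,C_0>0$ and a closed ball $U$ about $w_*$, of radius $\rho\le t_0/2$, such that for $w\in U$

$$\mathbb P(|m(\zeta,w)|\le t)\le C_0t\quad(t\ge0),\qquad y-f_w(x)\text{ has density}\ge c_0\text{ on }[-t_0,t_0].\tag{6}$$

Moreover, for continuous $h$ with compact support,

$$\frac1\sigma\,\mathbb E\,h\Bigl(\zeta,\frac{m(\zeta,w)}\sigma\Bigr)\to\iint h(\zeta,s)\,ds\,d\mu\qquad\text{as }w\to w_*,\ \sigma\downarrow0 .\tag{7}$$

For $g\in\mathcal H$, let $W_n(g)$ be the set of minimizers of $nF_n(w)-\langle g,w\rangle$. For an integer $L\ge1$ put

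$$\Delta_n:=n\sup\{\|w-\hat w\|:\ w\in W_n(g),\ \|g\|\le L\}.$$

Let $\mathcal E_n$ be the event that $n_\pm>L$ and that $\emptyset\ne W_n(g)\subset U$ whenever $\|g\|\le L$.

**Lemma 2.1** *For each* $L$ *and each sufficiently small* $\rho>0$,

$$\mathbb P(\mathcal E_n^c)\le Ce^{-cn}\qquad\text{and}\qquad\mathbb E[\Delta_n^2;\mathcal E_n]\le C.$$

*In particular,* $\hat w\to w_*$ *in probability. The same holds if two terms are deleted from the sum defining* $F_n$.

*Proof* The proof is unaffected by deleting two terms, so we treat the full sample. We have $F(w)-F(w_*)\ge\gamma\|\psi-\psi_*\|^2$, and (1) and (6) show that $F(\psi_*,\cdot)$ is strictly convex near $\eta_*$. Hence the infimum of $F$ over the boundary of $U$ exceeds $F(w_*)$. The functions $f_w$, $w\in U$, are totally bounded in $C(X)$. By Hoeffding's inequality, $\sup_U|F_n-F|$ therefore exceeds a given positive number with exponentially small probability. Convexity and the concentration of $n_\pm$ give the first bound.

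Now let $w=\hat w+(u,\theta)\in W_n(g)$, with multipliers $\alpha\in[0,1]^n$. Subtracting the optimality conditions and using the monotonicity of subgradients, we get

$$(2\gamma nu,0)=g+\sum_i(\alpha_i-\hat\alpha_i)a_i,\qquad y_i(\alpha_i-\hat\alpha_i)(u(x_i)+\theta)\le0 .$$

Let $\theta'$ be $\theta$ truncated to $[-R\|u\|,R\|u\|]$. The inequalities remain true with $\theta'$ in place of $\theta$. Indeed, if $\theta>R\|u\|$, then all $y_i(\alpha_i-\hat\alpha_i)\le0$ and all $u(x_i)+\theta'\ge0$, and the other case is symmetric. Taking the inner product of the equation with $(u,\theta')$ yields

$$\|u\|\le\frac{R_1\|g\|}{2\gamma n}.\tag{8}$$

It remains to control $\theta$ on $\mathcal E_n$ for $\|g\|\le L$. Let $r_{(1)}\le\dots\le r_{(n)}$ be the ordered residuals $y_i-f_{\hat w}(x_i)$, and put $I:=[r_{(n_+-L)},r_{(n_++L+1)}]$. By (1), $0\in I$. Since $g$ changes the derivative (1) by at most $L$, the number $\theta$ is within $R\|u\|$ of $I$. Also $|\theta|\le2\rho\le t_0$. Thus

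$$|\theta|\le R\|u\|+\ell,\qquad\ell:=\text{length of }I\cap[-t_0,t_0].\tag{9}$$

Add the losses of two further independent examples to $nF_n$. A solution of the enlarged problem lies in $W_n(g)$ for some $g$ with $\|g\|\le2R_1$. By (8), passing from $\hat w$ to this solution changes the difference of any two residuals by at most $\kappa/n$, where $\kappa:=2RR_1^2/\gamma$.

Let $n_\pm'$ be the enlarged label counts. Call an example *central* if, at the enlarged solution, at least $n_+'-L-2$ residuals lie strictly below its own and at least $n_-'-L-2$ lie strictly above. At most $2L+4$ examples are central. By exchangeability, both new examples are central with probability at most $(2L+4)^2/n^2$.

On the other hand, both are central if their residuals at $\hat w$ lie in $I$ at distance more than $\kappa/n$ from its endpoints. So (6) gives

$$c_0^2\,\mathbb E[(\ell-2\kappa/n)_+^2;\mathcal E_n]\le(2L+4)^2/n^2 .$$

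Together with (8) and (9), this proves the second bound. □

The next lemma describes the examples near the empirical margin.

**Lemma 2.2**

(i) $\mathbb P(|m_1|\le t)\le C(t+1/n)$ *for all* $t\ge0$.

(ii) *If* $\sigma_n\to0$ *and* $n\sigma_n\to\infty$, *then* $\sigma_n^{-2}b_n(\sigma_nu)\to\gamma\langle Tu,u\rangle$ *in probability, uniformly for* $u$ *in bounded subsets of* $H$.

*Proof* Delete the first two examples and take $L\ge2R_1$. Let $w',W',\Delta',\mathcal E'$ be the objects of Lemma 2.1 for the reduced sample. They are independent of $\zeta_1,\zeta_2$. Since $\hat w\in W'(\hat\alpha_1a_1+\hat\alpha_2a_2)$, the numbers $m_i':=m(\zeta_i,w')$ satisfy

$$|m_i-m_i'|\le R_1\Delta'/n,\qquad i=1,2 .\tag{10}$$

Assertion (i) follows from (6), (10) and Lemma 2.1.

For (ii), write $\sigma=\sigma_n$ and $N_n(h):=(n\sigma)^{-1}\sum_ih(\zeta_i,m_i/\sigma)$. We first show that

$$N_n(h)\to\iint h\,ds\,d\mu\quad\text{in probability}\tag{11}$$

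for Lipschitz $h$ with compact support. Put $h_i:=h(\zeta_i,m_i/\sigma)$, $h_i':=h(\zeta_i,m_i'/\sigma)$ and $\theta:=R_1\Delta'/(n\sigma)$. By (10),

$$|h_i-h_i'|\le C\min(1,\theta)\,\mathbf 1\{|m_i'|\le\sigma(C+\theta)\}.$$

Condition on a reduced sample in $\mathcal E'$. The right side and $h_i'$ are then functions of $\zeta_i$ alone. By (6), the right side has mean at most $C\sigma\theta$, and $|h_i'|$ has mean at most $C\sigma$. Therefore

$$\sigma^{-1}\mathbb E|h_1-h_1'|+\sigma^{-2}\mathbb E|h_1h_2-h_1'h_2'|\le C\,\mathbb E[\theta+\theta^2;\mathcal E']+C\sigma^{-2}e^{-cn}\to0 .$$

The conditional mean of $h_i'/\sigma$ is bounded on $\mathcal E'$, and by (7) it tends to $\iint h$ in probability. Hence $\sigma^{-1}\mathbb Eh_1\to\iint h$ and $\sigma^{-2}\mathbb Eh_1h_2\to(\iint h)^2$. By (i), the diagonal terms of $\mathbb EN_n(h)^2$ contribute $O(1/(n\sigma))$. This proves (11). Approximation from above and below extends it to bounded, compactly supported $h$ that are continuous off $\{s=0\}$.

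For $v\in\mathcal H$, define

$$h_v(\zeta,s):=(s+\langle a(\zeta),v\rangle)_+\mathbf 1\{s<0\}+(-s-\langle a(\zeta),v\rangle)_+\mathbf 1\{s>0\}.$$

Then $\sigma^{-2}B_n(\sigma v)$ differs from $N_n(h_v)$ only through the terms with $m_i=0$, whose expected total is $O(1/(n\sigma))$ by (i). Since $\int h_v\,ds=\frac12f_v(x)^2$, we obtain

$$\sigma^{-2}B_n(\sigma v)\to\tfrac12\int f_v^2\,d\mu .$$

On the ball $\|v\|\le K$, the left side is Lipschitz in $f_v\in C(X)$ with constant $(n\sigma)^{-1}\#\{i:|m_i|\le\sigma KR_1\}$. This constant has bounded mean by (i). Total boundedness in $C(X)$ now makes the convergence uniform on the ball.

Finally, write $v=(u,\eta)$ and minimize over $\eta$. By (2) the left side has a minimizer with $|\eta|\le R\|u\|$, and clearly so does the right side. Assertion (ii) follows. □

*Proof of Theorem 2.1* Put $t:=R\sqrt{\epsilon/\gamma}$. If $\gamma\|\delta\|^2\le\epsilon$, then the $i$th maximum in $B_n(\delta,0)$ is at most $t$, and it vanishes when $|m_i|>t$. By (5),

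$$\omega_n(\epsilon)\le\epsilon+\frac tn\,\#\{i:|m_i|\le t\}.$$

Lemma 2.2(i) now proves assertion (i).

For (ii), write $\epsilon=\epsilon_n$ and rescale:

$$\tilde b(u):=b_n(\sqrt\epsilon\,u)/\epsilon,\qquad h_\alpha:=\delta_\alpha/\sqrt\epsilon,\qquad\tilde e_\alpha:=e_\alpha/\epsilon .$$

Let $\tau>\|T\|$ and $\alpha\in\mathcal O_\epsilon(\mathrm D)$, so that $\gamma\|h_\alpha\|^2+\tilde e_\alpha\le1$. Evaluating the rescaled form of (4) at $u=-h_\alpha/\tau$ and using Lemma 2.2(ii), we find

$$\tilde e_\alpha\ge\gamma\|h_\alpha\|^2/\tau-o_P(1),$$

uniformly in $\alpha$. Thus $\gamma\|h_\alpha\|^2(1+1/\tau)\le1+o_P(1)$, and

$$\gamma\|h_\alpha\|^2+\tilde b(h_\alpha)\le\gamma\|h_\alpha\|^2(1+\tau)+o_P(1)\le\tau+o_P(1).$$

By (5), this is the required upper bound.

For the lower bound we may assume $\tau:=\|T\|>0$. Fix $0<\theta<1$, and choose $u$ with $Tu=\tau u$ and $\gamma\tau(1+\tau)\|u\|^2=\theta$. Let $\alpha$ attain the maximum in the rescaled form of (4) at $u$. Then $-2\gamma h_\alpha\in\partial\tilde b(u)$. Uniform convergence of convex functions to a quadratic on a ball implies norm convergence of their subgradients at its center. Hence, in probability,

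$$h_\alpha\to-\tau u,\qquad\tilde e_\alpha=-2\gamma\langle h_\alpha,u\rangle-\tilde b(u)\to\gamma\tau\|u\|^2 .$$

The dual error of $\alpha$ is therefore $(\theta+o_P(1))\epsilon$, and its primal error is $(\tau\theta+o_P(1))\epsilon$. Letting $\theta\uparrow1$ proves (ii).

We prove (iii) in four steps. The idea is to slide a bounded number of examples and to show that the solution spends a positive fraction of the time on kinks of a definite size.

*Step 1: reduction.* By (ii) and a subsequence argument, there are $L_0,\epsilon_0>0$ such that $\omega_n(\epsilon)\ge\|T\|\epsilon/2$ with probability at least $1/2$ whenever $n$ is large and $L_0/n^2\le\epsilon\le\epsilon_0$. Since $\omega_n$ is nondecreasing, it suffices to show that, with probability at least $c$,

$$\omega_n(\epsilon)\ge c\sqrt\epsilon/n\qquad\text{for all }\epsilon\le c/n^2 .\tag{12}$$

Call a sample *$\kappa$-good* if there are $u,v\in H$ with

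$$u,-v\in\partial(nP_n)(\hat\psi),\qquad\|u\|,\|v\|\ge\kappa,\qquad\langle u,v\rangle\ge\tfrac12\|u\|\|v\| .$$

By (3) and (4), $\partial P_n(\hat\psi)=\{-2\gamma\delta_\alpha:\alpha\in\mathcal A,\ e_\alpha=0\}$. A good sample thus has an $\alpha$ with $e_\alpha=0$ and $\delta_\alpha=v/(2\gamma n)$. For $\epsilon\le\kappa^2/(4\gamma n^2)$, the segment from $\hat\alpha$ to $\alpha$ contains an $\epsilon$-maximizer with displacement $\delta=\sqrt{\epsilon/\gamma}\,v/\|v\|$. Its primal error is at least $\langle u,\delta\rangle/n\ge\kappa\sqrt{\epsilon/\gamma}/(2n)$. So (12) follows once we show that, for some fixed $\kappa>0$, the sample is good with probability bounded below.

*Step 2: a path of samples.* The open set $\{p>0,\ yf_*<1\}$ is nonempty by Assumption A. An eigenvector of $T$ with positive eigenvalue defines a nonconstant analytic function, whose gradient cannot vanish on an open set. Hence there are $(x_0,y_0)$ in the above set and $\xi\in\mathbb R^d$ such that $g_0:=y_0\Phi'(x_0)\xi$ has norm one and $Tg_0\ne0$. Put

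$$S:=T(I+T)^{-1},\qquad\vartheta:=\|Sg_0\|/10>0.$$

Choose a closed ball $V'$ about $x_0$ on which $p(\cdot,y_0)>0$, $y_0f_*<1$ and $\|y_0\Phi'(\cdot)\xi-g_0\|\le\vartheta$. Choose a smaller ball $V$ and $t_1>0$ with $V+[0,t_1]\xi\subset V'$. For some $c_1>0$, the event $\mathcal C_n$ that at least $c_1n$ examples lie in $V\times\{y_0\}$ has probability tending to one.

On $\mathcal C_n$, pick $k$ of these examples uniformly at random, where the constant $k$ is fixed below. Translate their inputs by $t\xi$, for $0\le t\le t_1$. Summing over the chosen examples, put

$$g(t):=y_0\sum_j\bigl(\Phi(x_j+t\xi)-\Phi(x_j)\bigr),\qquad\text{so that}\qquad\|g'(t)-kg_0\|\le k\vartheta .\tag{13}$$

On a fixed neighborhood of $w_*$, the translation changes $nF_n(w)$ into $nF_n(w)-\langle g(t),\psi\rangle$. Apply Lemma 2.1 with $L\ge2kt_1$ and small $\rho$. With probability tending to one, the translated problem has solution set $W_n((g(t),0))$ for every $t$. Let $w_t=(\psi_t,\eta_t)$ be a point of this set, and define

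$$\chi:=nP_n-\gamma n\|\cdot\|^2,\qquad Z_t:=\partial\chi(\psi_t),\qquad\Lambda_t:=g(t)-2\gamma n\psi_t\in Z_t .$$

The function $\chi$ is convex. For the translated sample, the subdifferential in the definition of goodness is $Z_t-\Lambda_t$.

Suppose that $Z_s=Z_t=Z$. Then $\chi(\psi_t)-\chi(\psi_s)=\langle z,\psi_t-\psi_s\rangle$ for all $z\in Z$, so $\psi_t-\psi_s\perp Z-Z$. If $\Pi_Z$ denotes the orthogonal projection onto the span of $Z-Z$, it follows that

$$\Lambda_t-\Lambda_s=\Pi_Z\bigl(g(t)-g(s)\bigr).\tag{14}$$

*Step 3: many samples on the path are good.* With $\sigma=k/n$, the vector $(\psi_{t_1}-\hat\psi)/\sigma$ minimizes

$$h\mapsto\gamma\|h\|^2+\sigma^{-2}b_n(\sigma h)-\langle g(t_1)/k,h\rangle ,$$

and its norm is at most $2t_1/\gamma$. If the middle term is replaced by $\gamma\langle Th,h\rangle$, the minimizer becomes $(I+T)^{-1}g(t_1)/(2\gamma k)$. By Lemma 2.2(ii), strong convexity and a subsequence argument, we can fix $k$ so that, for all large $n$ and with probability at least $9/10$,

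$$\|\Lambda_{t_1}-\Lambda_0-Sg(t_1)\|\le k\vartheta t_1,\qquad\text{and hence}\qquad\|\Lambda_{t_1}-\Lambda_0\|\ge8k\vartheta t_1 .\tag{15}$$

The set $Z_t$ is determined by the signs of the numbers $m(\zeta_i,w_t)$. These can vary with $t$ only for indices with $|m_i|\le R_1\Delta_n/n$. By Lemmas 2.1 and 2.2(i), the number of such indices is bounded in probability. So there is a constant $N$ such that $Z_t$ takes at most $N$ values with probability at least $9/10$.

For large $n$, all the above events hold together with probability at least $1/2$. Assume that they do. The path $\Lambda_t$ is Lipschitz by strong convexity, and (14) shows that $\Lambda_t'=\Pi_{Z_t}g'(t)$ almost everywhere. From (13) and (15),

$$\int_0^{t_1}\|\Pi_{Z_t}g_0\|\,dt\ge7\vartheta t_1 .$$

The integrand is at most one, so it is at least $6\vartheta$ on a set of measure at least $\vartheta t_1$. Hence there is a $Z$ with $\|\Pi_Zg_0\|\ge6\vartheta$ for which $J:=\{t:Z_t=Z\}$ has measure at least $4\lambda$, where $\lambda:=\vartheta t_1/(4N)$.

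For all $t\in J$ outside a set of measure at most $2\lambda$, there are $s,s'\in J$ with $s<t-\lambda$ and $s'>t+\lambda$. Put $u:=\Lambda_{s'}-\Lambda_t$ and $v:=\Lambda_t-\Lambda_s$. Then $u,-v\in Z_t-\Lambda_t$. By (13) and (14), both $u$ and $v$ have norm at least $\kappa:=5k\vartheta\lambda$, and both make an angle of at most $\arcsin(1/6)<\pi/6$ with $\Pi_Zg_0$. The translated sample is therefore $\kappa$-good for a set of $t$ of measure at least $2\lambda$.

*Step 4: return to the original sample.* By Fubini's theorem there is a deterministic $t$, depending on $n$, such that with probability at least $\lambda/t_1$ the event $\mathcal C_n$ holds and the translated sample is good. On $\mathcal C_n$, each set of $k$ indices is chosen with probability at most $\binom{\lceil c_1n\rceil}k^{-1}$. Translating those examples changes the joint density by a factor of at most $(\max_{V'}p(\cdot,y_0)/\min_{V'}p(\cdot,y_0))^k$. Summing over the $\binom nk$ index sets gives

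$$\lambda/t_1\le C\,\mathbb P(\text{the original sample is }\kappa\text{-good}),$$

and the proof is complete. □

*Example 2.1* For the linear kernel $\Phi(x)=x$, the margin conditions of Assumption A hold as soon as $\psi_*\ne0$ and a margin hyperplane meets $\{p>0\}$. If $d\ge2$, then also $T\ne0$.

For an example with infinite dimensional $H$, take the kernel $K(x,x')=e^{-(x-x')^2/2}$ on $X=[-\frac13,\frac13]$. Let $p(\cdot,1)$ be positive exactly on $(0,\frac13)$, and $p(\cdot,-1)$ exactly on $(-\frac13,0)$. The population multiplier $\alpha(\zeta)\in[0,1]$ satisfies $(2\gamma\psi_*,0)=\mathbb E\,\alpha a$. It is not almost surely zero, since no constant function has $yf_*\ge1$ for both labels. Because $\partial_x\partial_{x'}K\ge c$ on $X^2$ and $\mathbb E\,\alpha y=0$, we get

$$2\gamma f_*'\ge c\,\mathbb E\,\alpha|x|>0\quad\text{on }X.$$

As $\gamma\|\psi_*\|^2\le1$, this also gives $\mathbb E\,\alpha|x|=O(\sqrt\gamma)$. For small $\gamma$, therefore, $\alpha$ is neither almost surely $0$ nor almost surely $1$ on either class, so $yf_*$ crosses $1$ inside both intervals. All three parts of Theorem 2.1 apply.

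## 3 Applications

Consistency and learning rates are obtained by letting $\gamma=\gamma_n\to0$. The primal error bound of [1] is then of order $\sqrt{\epsilon/\gamma}$. Used in the usual way, it asks for $\epsilon_n=o(\gamma_n)$ to retain consistency, and for $\epsilon_n=O(\gamma_n\rho_n^2)$ to retain a learning rate $\rho_n$. We now show that a fixed multiple of $\gamma_n$ is enough, and we find the critical multiple. Assumption A is not used in this section.

Let $P$ be a distribution on $X\times\{-1,1\}$ with input marginal $P_X$. Put $\pi(x):=P(y=1\mid x)$ and $f_B:=\operatorname{sign}(2\pi-1)$, where $\operatorname{sign}0:=1$. Let

$$\mathcal R(f):=P(\operatorname{sign}f(x)\ne y),\qquad\mathcal R_h(f):=\mathbb E(1-yf(x))_+,$$

and let $\mathcal R^*$ and $\mathcal R_h^*$ be their minimal values, both attained at $f_B$. Call $f=\psi_\alpha(\cdot)+\eta$ an *$\epsilon$-recovered function* if $\alpha\in\mathcal O_\epsilon(\mathrm D)$ and $\eta$ is an optimal offset for $\psi_\alpha$. Finally, put $D_\Phi:=\max_{x,x'}\|\Phi(x)-\Phi(x')\|$.

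**Theorem 3.1** *Suppose that* $s:=D_\Phi\sqrt{\epsilon/\gamma}<1$. *For every sample and every* $\epsilon$-*recovered function* $f$, *there is an exact solution* $w$ *of* (P) *such that* $\|f-f_w\|_\infty\le s$ *and, for every* $P$,

$$\mathcal R(f)-\mathcal R^*\le\frac{\mathcal R_h(f_w)-\mathcal R_h^*}{1-s}.$$

*Remark 3.1* The case $s=0$ is Zhang's inequality [10], and the use of uniform closeness to preserve signs is familiar from, e.g., [11]. Gaussian kernels of every width have $D_\Phi^2<2$. So with $\epsilon=\gamma/8$, every classification bound derived from the excess hinge risk of exact solutions, as in [12], holds for the recovered functions at the price of a factor $2$.

*Proof* By (3), $\|\delta_\alpha\|\le\sqrt{\epsilon/\gamma}$, so $\delta_\alpha(\cdot)$ has oscillation at most $s$. By (2), some exact solution $w$ satisfies $f-f_w=\delta_\alpha(\cdot)-t$ with $t\in[\min\delta_\alpha,\max\delta_\alpha]$. This gives the uniform bound.

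Wherever $\operatorname{sign}f\ne f_B$, we have $f_Bf_w\le s$. At such a point the conditional excess hinge risk of $f_w$ is at least $|2\pi-1|(1-s)$, while the conditional excess classification risk of $f$ is $|2\pi-1|$. Integration finishes the proof. □

To see that the condition $s<1$ cannot be relaxed to a larger constant, we must know which perturbations $\epsilon$-maximizers actually produce. From now on $X$ is connected and has more than one point, and the kernel is *universal*, meaning that the functions $\psi(\cdot)$ are dense in $C(X)$. Call $P$ *noisy* if $P_X$ has support $X$ and $\pi(x)\notin\{0,\frac12,1\}$ almost surely. For such $P$ define

$$M(dx):=\max(\pi,1-\pi)\,P_X(dx),\qquad\tau_P:=\mathbb E[2\pi-1;\,f_B=1]+\mathbb E[\pi;\,f_B=-1].$$

Then $0<\tau_P<M(X)$. For $u\in H$, let $q(u)$ be the number satisfying

$$M\{u(x)>q(u)\}\le\tau_P\le M\{u(x)\ge q(u)\}.$$

It is unique, because $M$ has full support and $u(X)$ is an interval. Put

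$$D(u):=\operatorname*{ess\,sup}_x\ f_B(x)\bigl(q(u)-u(x)\bigr),\qquad D_P:=\sup_{\|u\|\le1}D(u),$$

$$B(v):=\mathcal R_h(f_B+f_v)-\mathcal R_h^*,\qquad b(u):=\min_\eta B(u,\eta).$$

**Theorem 3.2** *Let the examples be independent with a noisy law* $P$. *Suppose that* $\gamma_n\to0$, $n\gamma_n\to\infty$ *and* $\sqrt{\epsilon_n/\gamma_n}\to r\in(0,\infty)$. *Let* $\Omega_n$ *be the supremum of* $\mathcal R(f)-\mathcal R^*$ *over the* $\epsilon_n$-*recovered functions. Then we have*:

(i) $\omega_n(\epsilon_n)\to\max_{\|u\|\le r}b(u)$ *in probability. For* $rD_P<2$ *this limit equals* $K_Pr$, *where* $K_P>0$ *does not depend on* $r$.

(ii) *If* $rD_P<1$, *then* $\Omega_n\to0$ *in probability. If* $rD_P>1$, *then* $\mathbb P(\Omega_n\ge c)\to1$ *for some* $c>0$.

(iii) $0<D_P\le D_\Phi$, *and the supremum of* $D_P$ *over noisy* $P$ *is* $D_\Phi$.

*Remark 3.2* In this regime the order $\sqrt{\epsilon/\gamma}$ of [1] is attained for every noisy distribution. For $0<r<1/D_P$, the worst primal error does not tend to zero, and yet all recovered classifiers are consistent.

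*Proof* We begin with the standard consistency argument (cf. [13]). When both labels occur, $\gamma_n\|\hat\psi\|^2\le1$ and (1) show that all exact solutions have norm $O(\gamma_n^{-1/2})$. On a ball of radius $K$ about the origin of $\mathcal H$, the expected uniform distance between the empirical and the true hinge risk is at most $4KR_1/\sqrt n$, by symmetrization and contraction [14]. This tends to zero for $K=O(\gamma_n^{-1/2})$. Universality therefore gives, in probability,

$$\sup\{\mathcal R_h(f_w):w\text{ solves (P)}\}\to\mathcal R_h^* .\tag{16}$$

For every $f$, the slopes of the conditional hinge risk give

$$\mathcal R_h(f)-\mathcal R_h^*\ge\mathbb E\bigl[\min(\pi,1-\pi,|2\pi-1|)\,|f-f_B|\bigr].\tag{17}$$

Hence $f_{\hat w}\to f_B$ in $P_X$-measure, in probability. A bounded change of $\hat\psi$ alters the penalty by $O(\sqrt{\gamma_n})$. The increments of the loss under adding $f_v$, taken at $f_{\hat w}$ and at $f_B$, differ by at most $2\min(\|f_v\|_\infty,|f_{\hat w}-f_B|)$. With (3), this shows that $B_n\to B$ uniformly on bounded sets, in probability. By passing to subsequences, we may assume that these convergences hold almost surely.

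By (17), $B(u,\cdot)$ is coercive, uniformly for bounded $u$. Convexity then shows that the minimizers of $B_n(u,\cdot)$ are eventually bounded, and that $b_n\to b$ uniformly on bounded sets. Inequality (17) also shows that $b(u)=0$ only if $u(\cdot)$ is constant.

Let $H_0$ be the orthogonal complement of $\{u:u(\cdot)\text{ is constant}\}$. Projection onto $H_0$ changes neither $b(u)$ nor $D(u)$. We claim that for every $\delta\in H_0$ there are $\alpha_n\in\mathcal A$ with

$$\delta_{\alpha_n}\to\delta,\qquad e_{\alpha_n}=o(\gamma_n).\tag{18}$$

Indeed, (4) and the minimax theorem give

$$\min_{\alpha\in\mathcal A}\bigl(e_\alpha+2\gamma_n\|\delta_\alpha-\delta\|\bigr)=\max_{\|u\|\le1}\bigl(-2\gamma_n\langle\delta,u\rangle-b_n(u)\bigr).$$

A maximizer $u_n$ satisfies $b_n(u_n)\le2\gamma_n\|\delta\|\to0$. Every weak cluster point $u$ of $(u_n)$ therefore has $b(u)=0$ and is orthogonal to $\delta$. So $\langle\delta,u_n\rangle\to0$, the common value is $o(\gamma_n)$, and (18) follows. By (3), $\alpha_n\in\mathcal O_{\epsilon_n}(\mathrm D)$ eventually if $\|\delta\|<r$. Together with (5), this proves the convergence in (i).

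Next we identify the limiting offset. If $f_Bf_v\ge-2$ almost surely, then $B(v)$ equals

$$B^\circ(v):=\mathbb E[(-yf_v)_+;\,y=f_B]-\mathbb E[yf_v;\,y\ne f_B].$$

This function is positively homogeneous. Away from kinks, its derivative in $\eta$ at $v=(u,\eta)$ is $M\{f_v>0\}-\tau_P$. Its unique minimizer in $\eta$ is thus $-q(u)$. If $D(u)<2$, then $B(u,\cdot)$ and $B^\circ(u,\cdot)$ agree near $-q(u)$, so this is also the unique minimizer of $B(u,\cdot)$. Consequently $b$ is positively homogeneous on $\{D<2\}$, which completes (i).

For (ii), take any sequence of recovered functions $f_n=f_{\hat w}+u_n(\cdot)+\eta_n$. Along a subsequence, $u_n$ converges weakly to some $u$ with $\|u\|\le r$, and $\eta_n$ converges to a minimizer of $B(u,\cdot)$. If $rD_P<1$, then $f_n$ converges in measure to $f_B+u(\cdot)-q(u)$. The product of this limit with $f_B$ is almost surely at least $1-D(u)>0$. Hence $\mathcal R(f_n)\to\mathcal R^*$.

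If $rD_P>1$, choose $\delta\in H_0$ with $\|\delta\|<r$ and $1<D(\delta)<2$. The functions recovered from the multipliers in (18) converge in measure to $f_B+\delta(\cdot)-q(\delta)$. This limit has strictly the wrong sign on a set of positive measure. Since $\pi\ne\frac12$ almost surely, (ii) follows.

For (iii), the bound $D_P\le D_\Phi$ holds because $q(u)\in u(X)$. For positivity, take a point $x_1$ that is not an atom of $M$, and an open neighborhood $O$ of it with $M(O)<\min(\tau_P,M(X)-\tau_P)$. For some sign $j$, the set $\{f_B=j\}$ has positive measure in every neighborhood of $x_1$. Choose $u$ uniformly within $\frac14$ of a continuous function that vanishes outside $O$ and equals $-j$ at $x_1$. Then $|q(u)|\le\frac14$ and $D(u)\ge\frac12$.

Finally, let $\|\Phi(x')-\Phi(x)\|=D_\Phi$ and $u:=(\Phi(x')-\Phi(x))/D_\Phi$. Take $\pi\equiv\frac34$, and a fully supported $P_X$ that gives mass more than $\frac23$ to a neighborhood $O'$ of $x'$. The definition of $q$ gives $P_X\{u>q(u)\}\le\frac23$, so $q(u)\ge\inf_{O'}u$. Therefore $D_P\ge\inf_{O'}u-u(x)$, which tends to $D_\Phi$ as $O'$ shrinks. □

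**Corollary 3.1** *Let the kernel be universal on a compact connected metric space with more than one point. Suppose that* $\gamma_n\to0$, $n\gamma_n\to\infty$, *and that* $\epsilon_n/\gamma_n$ *has a finite limit. If the limit is smaller than* $D_\Phi^{-2}$, *then* $\Omega_n\to0$ *in probability for every distribution. If it is larger, this fails for some distribution.*

*Proof* The proof of (16) applies to every distribution under which both labels have positive probability, and (16) is trivial otherwise. The first claim therefore follows from Theorem 3.1. The second follows from Theorem 3.2(ii) and (iii). □
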